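# Minimum Cost Matroid Bases with a Fixed Number of Color Quotas: Deterministic Algorithms with Linearly Many Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matroid of rank $n$ has $m$ elements, which carry real costs and are colored red or green. Gabow and Tarjan showed how to find a cheapest base with $q$ red elements using $O(m+n\log n)$ independence tests. We give a deterministic algorithm that uses at most $m+29n$ tests on every matroid. Apart from the tests it needs one sort and linear time. At least $m-n$ tests are necessary.

On graphic matroids the sort can be avoided, and the problem is deterministically linear-time equivalent to finding a minimum spanning forest. With the recent linear bound for the latter, a cheapest spanning tree with $q$ red edges is found in worst-case time $O(m)$.

For $d$ colors, each with a prescribed count, $m+O(d^4n\log d)$ tests suffice, again deterministically and on every matroid.

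**Key Words.** matroid intersection, color constraint, independence oracle, prune and search, selection, minimum spanning tree.

## 1. Introduction.

The greedy algorithm finds a minimum cost base of a matroid by testing each element once. This paper asks how much more work is needed when the elements are red or green and the base must have exactly $q$ red ones. Throughout, $m$ is the number of elements, $n$ is the rank, and costs are arbitrary real numbers.

The problem is a weighted matroid intersection in which one matroid is a partition matroid with two blocks. Methods for general intersections are far from linear. For instance, the recent algorithm of [EN] makes $\tilde O(mn\log W)$ expected independence tests for integer weights at most $W$. Gabow and Tarjan [GT], and independently Gusfield [Gu], showed that the optimum bases for successive values of $q$ differ by single swaps. The general algorithm of [GT, Theorem 3.2] computes all these swaps and then selects among them. It makes $O(m+n\log n)$ tests, which to our knowledge is still the best published bound for arbitrary matroids.

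Section 2 fixes notation. Section 3 gives a deterministic algorithm that makes at most $m+29n$ tests, and a lower bound of $m-n$. The algorithm selects among the swaps without finding them. This is unavoidable, since we show that finding them all takes $\Omega(n\log n)$ tests. The outer loop is prune and search [M]. A random swap would be a good pivot on the average, as in Hoare's selection method [H]. Our main contribution is a pivot that is always good: one pass through the two colors yields a number with at least a sixth of the unknown swap costs on each side.

Section 4 treats spanning forests. Here the bound of [GT, Theorem 4.1] exceeds the time for a minimum spanning forest by $O(n\log n)$. It is the only case in that paper where the constraint increases the bound. Linear bounds for parametric spanning tree problems have been given for planar graphs [FBS] and, with randomization, for dense graphs [F]. We remove the extra term on all graphs, deterministically. The minimum spanning forest algorithm of [KPS, PR] then gives time $O(m)$.

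Section 5 allows $d$ colors, each with a quota. This problem was studied by Brezovec, Cornuéjols and Glover [BCG] and by Frederickson and Srinivas [FS]. The latter build on the two-color algorithm, with an overhead factorial in $d$. We obtain $m+O(d^4n\log d)$ tests in the worst case. Thus any fixed number of quotas adds only $O(n)$ tests to the greedy algorithm. We do not claim that the dependence on $d$ is best possible.

## 2. Matroid Preliminaries.

This section collects the conventions and standard facts used below; see [L] for background.

We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S-\{e\}$. A *flat* is a set that contains every element it spans. A *test* asks whether a given set is independent. In a minor obtained by deleting elements and contracting an independent set, a test amounts to one test in the original matroid. Real numbers can be added, subtracted and compared in unit time. "Smallest" refers to cost, or to another weight when one is named.

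**Greedy Property.** List the elements in order of nondecreasing weight. Those not spanned by their predecessors form a smallest base, the *greedy base*. It can be found with one test per element. If all weights are distinct, it is the only smallest base.

**Symmetric Exchange Property** [B]. For bases $B,B'$ and any $e\in B-B'$, some $f\in B'-B$ makes both $B-e+f$ and $B'-f+e$ bases.

In Sections 3 and 4 ties are broken as follows. Number the elements $1,\dots,m$ in any way. Increase the cost of element number $j$ by $j\eta$ if it is red and by $j\eta^2$ if it is green. For all small $\eta>0$, elements of one color then have distinct costs, and distinct red-green pairs $(r,g)$ have distinct differences $c(r)-c(g)$. A solution for the new costs is a solution for the old ones. The algorithms store the coefficients of $1,\eta,\eta^2$ as a triple and compare triples lexicographically, in constant time.

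Finally, $\ell$ and $u$ denote the least and the greatest number of red elements in a base.

## 3. The General Algorithm.

This section solves the two-color problem on an arbitrary matroid. We first recall the structure of the optimum bases, then show how to find a pivot, and end with lower bounds.

For a real *price* $\lambda$, give a red element $r$ weight $c(r)$ and a green element $g$ weight $c(g)+\lambda$. List the elements by weight, putting red first in a tie. Thus $r$ precedes $g$ exactly when $\lambda\ge c(r)-c(g)$. Let $B(\lambda)$ be the greedy base. The following lemma is known [GT, Gu].

**Lemma 3.1.** For $\ell\le i\le u$ there is a unique smallest base $B_i$ with $i$ red elements, and these bases are exactly the bases $B(\lambda)$. For $i>\ell$ we have $B_i=B_{i-1}-g_i+r_i$, with $g_i$ green and $r_i$ red. Both $B_{i-1}$ and $B_i$ have smallest weight at price $c(r_i)-c(g_i)$.

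**Proof.** As $\lambda$ increases, a red element loses predecessors and a green element gains them. So red elements can only enter $B(\lambda)$ and green elements can only leave.

The order changes only at prices $c(r)-c(g)$, and at such a price only the predecessors of $r$ and $g$ change. All bases have the same size, so either the base stays the same or $r$ replaces $g$. In the second case the two bases have equal weight at that price.

For very low prices $B(\lambda)$ has $\ell$ red elements, and for very high prices it has $u$. Hence each $i$ is attained by one base $B(\lambda)$, over an interval of positive length. At some price in this interval all weights are distinct, and $B(\lambda)$ is the only base of smallest weight. Weight and cost differ by the same amount on all bases with $i$ red elements, so $B(\lambda)$ is the only smallest one among them. $\square$

The pairs $(g_i,r_i)$ are the *swaps*. For $\ell\le a\le b\le u$, let $M[a,b]$ be the minor formed by contracting $B_a\cap B_b$ and deleting everything outside $B_a\cup B_b$. It has rank $s=b-a$. Its elements form a red base $R=B_b-B_a$ and a green base $G=B_a-B_b$.

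**Lemma 3.2.** The greedy base $J$ of $M[a,b]$ at any price equals $B_i-(B_a\cap B_b)$, where $i=a+|J\cap R|$.

**Proof.** The bases of $M[a,b]$ correspond to the bases of $M$ that contain $B_a\cap B_b$ and lie in $B_a\cup B_b$. By Lemma 3.1, $B_i$ is one of these, and $B_a\cap B_b$ has $a$ red elements. So $B_i-(B_a\cap B_b)$ is the smallest base of the minor with $i-a$ red elements. By Lemma 3.1 applied to the minor, so is $J$. $\square$

One greedy computation therefore splits $M[a,b]$ in two. The minor $M[a,i]$ has elements $R\cap J$ and $G-J$, and the minor $M[i,b]$ has elements $R-J$ and $G\cap J$. We want a price for which neither part is too large. The following pairs take the place of the unknown swaps.

**Definition 3.1.** A pair $(r,g)$ is a *witness* if, for some flat $F$ of $M[a,b]$, $r$ is the smallest red element outside $F$ and $g$ is the smallest green element outside $F$. Its *value* is $c(r)-c(g)$.

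**Lemma 3.3.** Let $(r,g)$ be a witness of value $x$. The greedy base of $M[a,b]$ at price $\mu$ contains $r$ if $\mu\ge x$, and contains $g$ if $\mu<x$.

**Proof.** The first element outside $F$ is $r$ if $\mu\ge x$, and $g$ otherwise. Its predecessors all lie in the flat $F$, so they do not span it. $\square$

The flat need not arise from any one price. This freedom lets us construct many disjoint witnesses in a single pass. Procedure W works on copies of $R$ and $G$, each listed in order of increasing cost.

```
    procedure W;
    begin
1.  I := ∅;
2.  while |I| < s do
      begin
3.    repeat remove the first element r of R until I + r is independent;
4.    repeat remove the first element g of G until I + g is independent;
5.    output (r,g);
6.    I := I + r;
7.    if I + g is independent then I := I + g;
      end
    end W;
```

**Lemma 3.4.** Procedure W outputs $k\ge s/2$ witnesses, no two of which share an element. It makes at most $2s+k$ tests.

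**Proof.** We claim that whenever line 2 is reached, $I$ is independent and spans every element removed so far. This holds initially. Suppose it holds and $|I|<s$, and let $F$ be the flat spanned by $I$.

Each color forms a base, so each has an element outside $F$. By the claim, no such element has been removed. Hence lines 3–4 find the smallest red and the smallest green element outside $F$, and $(r,g)$ is a witness. The other elements removed in these lines lie in $F$. After line 7, $I$ also spans $r$ and $g$. This proves the claim.

An iteration adds at most two elements to $I$, so $k\ge s/2$. Each element is removed at most once, so the witnesses are disjoint and lines 3–4 make at most $2s$ tests. Line 7 makes $k$ tests. $\square$

The witnesses need not be swaps. In a uniform matroid, for example, the $j$th smallest red element is swapped with the $j$th largest green element, whereas W pairs it with the $j$th smallest. Nevertheless their median value splits the swaps well.

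**Corollary 3.1.** Let $s\ge3$, and let $\mu$ be the $\lceil k/2\rceil$th smallest value of a witness found by W. The greedy base of $M[a,b]$ at price $\mu$ gives a base $B_i$ with
$$\min(i-a,\;b-i)\ \ge\ k/3\ \ge\ s/6 .$$
Finding $\mu$ and this base takes at most $9k$ tests.

**Proof.** The $k$ values are distinct, so $\lceil k/2\rceil$ of them are at most $\mu$ and $\lfloor k/2\rfloor$ exceed $\mu$. By Lemmas 3.3 and 3.4, the greedy base has at least $\lceil k/2\rceil$ red and $\lfloor k/2\rfloor$ green elements. It has exactly $i-a$ red and $b-i$ green elements. Since $s\ge 3$ we have $k\ge2$, and so $\lfloor k/2\rfloor\ge k/3$. The number of tests is at most $(2s+k)+2s\le9k$. $\square$

We can now state the algorithm.

```
    procedure A(M,q);
    begin
1.  find the greedy base R0 of the red elements, and the greedy base G0
      of the green elements;
2.  extend G0 greedily from R0 to get B_ℓ;
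    extend R0 greedily from G0 to get B_u;
3.  if q is not in [ℓ,u] then report that there is no solution and stop;
4.  a := ℓ; b := u;
5.  while b - a ≥ 3 do
      begin
6.    run W on M[a,b], and let μ be the median value, as in Corollary 3.1;
7.    find the greedy base of M[a,b] at price μ; comment this gives B_i;
8.    if i ≤ q then a := i else b := i;
      end;
9.  find B_q by trying all sets of q - a red and b - q green elements
      of M[a,b];
    end A;
```

**Theorem 3.1.** On any matroid, procedure A finds a smallest base with exactly $q$ red elements or reports that none exists. It is deterministic and makes at most $m+29n$ tests. Apart from the tests and one sort of the costs, it uses $O(m)$ time and space.

**Proof.** $B_\ell$ is the greedy base when all green elements come first. A red element outside $R_0$ is spanned by smaller red elements, so it can be skipped. Thus line 2 finds $B_\ell$, and likewise $B_u$. Line 7 is correct by Lemma 3.2. The loop maintains $a\le q\le b$, so $B_q$ lies between $B_a\cap B_b$ and $B_a\cup B_b$, and line 9 finds it.

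Line 1 makes $m$ tests and line 2 at most $2n$. By Corollary 3.1, an iteration makes at most 27 tests for each unit by which it decreases $b-a$. Line 9 examines at most four sets, using at most $4(b-a)$ tests. So lines 5–9 make at most $27n$ tests.

We represent $M[a,b]$ by its two sorted lists, which are sublists of the previous ones. Line 6 uses linear-time selection [BFPRT], and line 7 merges the two lists. An iteration therefore takes time $O(s)$ and multiplies $s$ by at most $5/6$. The contracted set only grows, so it is never copied. The time and space bounds follow. $\square$

The tests are of the kind the greedy algorithm makes: each asks whether one element can be added to a current independent set. That set can be kept on a stack, with the contracted elements at the bottom. It undergoes $O(m)$ insertions and deletions in all.

We turn to lower bounds. The first shows that even the coefficient of $m$ in Theorem 3.1 is best possible.

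**Lemma 3.5.** Let $1\le n\le m$ and $0\le q\le n$. An algorithm that is always correct makes at least $m-n$ tests on some input.

**Proof.** Let $M_0$ consist of $m-n$ loops of cost 0 and an independent set $D$ of $n$ elements of cost 1, of which $q$ are red. Fix $f\in D$ and give all loops the color of $f$. For each loop $e$, let $M_e$ be the matroid in which $e$ is instead parallel to $f$.

The answer is $D$ for $M_0$ and $D-f+e$ for $M_e$. A test distinguishes these two matroids only if the part of the tested set outside $D$ is exactly $\{e\}$. So on $M_0$ the algorithm needs a separate test for each $e$. $\square$

The next result shows how the logarithmic factor returns as more values of $q$ are requested. Let $\ell=q_0<q_1<\dots<q_{t+1}=u$, and put
$$n_j=q_{j+1}-q_j,\qquad H=\sum_{j=0}^{t}n_j\log_2\frac{u-\ell}{n_j}.$$
The bases $B_{q_j}$ are to be reported through their successive differences. The bound is analogous to the one for multiple selection [DM].

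**Corollary 3.2.** The bases $B_{q_j}$ can be found deterministically with $m+O(n+H)$ tests. For any positive $n_0,\dots,n_t$ with sum $n$, a deterministic algorithm needs at least $H-n\log_2e$ tests in the worst case. In particular, finding all swaps takes $\Omega(n\log n)$ tests.

**Proof.** Split as in procedure A, but continue on each of the two intervals that has some $q_j$ in its interior. An interval of length $s$ costs $O(s)$ tests. Intervals at depth $h$ have disjoint interiors and length at most $L_h=(5/6)^h(u-\ell)$. One that overlaps $(q_j,q_{j+1})$ contains $q_j$ or $q_{j+1}$. So together they cover at most $\min(n_j,2L_h)$ of this gap. Summing over $h$ gives $O(n_j+n_j\log((u-\ell)/n_j))$, and summing over $j$ gives the upper bound.

For the lower bound, take a direct sum of $n$ parallel pairs, each with one red and one green element, where the pairing is unknown. The red costs are $1,\dots,n$ and the green costs are 0. Then $B_q$ consists of the first $q$ red elements and the green elements not parallel to them. There are $n!/\prod n_j!$ possible outputs, and each test has two outcomes. The bound follows from $n!\ge(n/e)^n$ and $n_j!\le n_j^{n_j}$. $\square$

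## 4. Graphic Matroids.

This section removes the sort from procedure A when the bases are the spanning forests of a multigraph. Isolated vertices are assumed to be absent, and are discarded whenever they arise.

In a graph the vertices supply the witnesses. This is the idea of Borůvka's algorithm [Bo]. Gabow and Tarjan use the same pairs in the special case where all green edges meet one vertex [GT, Section 4.2].

The minor $M[a,b]$ is a loopless multigraph with $2s$ edges and $k\ge s+1$ vertices. Each color forms a spanning forest, so every vertex meets both colors. Let $r_v$ and $g_v$ be the smallest red and green edges at vertex $v$.

**Lemma 4.1.** Let $s\ge3$, and let $\mu$ be the $\lceil k/2\rceil$th smallest of the $k$ numbers $c(r_v)-c(g_v)$. The greedy base of $M[a,b]$ at price $\mu$ gives a base $B_i$ with $\min(i-a,\,b-i)\ge s/12$.

**Proof.** The edges that miss $v$ form a flat, so $(r_v,g_v)$ is a witness. An edge belongs to at most two of these witnesses. Equal values come from equal pairs, so a value occurs at most twice.

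Hence at least $k/2$ values are at most $\mu$, and at least $\lfloor k/2\rfloor-1\ge s/2-1$ exceed $\mu$. By Lemma 3.3 the greedy base has at least $(s-2)/4\ge s/12$ edges of each color. $\square$

Suppose a deterministic algorithm finds a minimum spanning forest of any multigraph with $m$ edges in time $\tau(m)$, using the weights only through comparisons. Assume that $\tau(m)\ge m$ and that $\tau(m)/m$ is nondecreasing.

**Theorem 4.1.** In deterministic time $O(\tau(m))$ one can find a smallest spanning forest with exactly $q$ red edges, or determine that there is none.

**Proof.** Run procedure A, taking $\mu$ from Lemma 4.1 in line 6. Each greedy base in lines 1, 2 and 7 is a minimum spanning forest for a total order in which two edges can be compared in constant time. Find it with the given algorithm. No sort is then needed.

Lines 1–2 take time $O(\tau(m))$. In an iteration, the witnesses and their median take time $O(s)$. So does forming the next minor, by finding the connected components of the newly contracted edges. Thus an iteration takes time $O(\tau(2s))$. Initially $2s\le m$, and each iteration multiplies $s$ by at most $11/12$. The total is $O(\tau(m))$. $\square$

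The unconstrained problem is the case with no red edges, so the two problems are equivalent. The sorting lower bound of [GT, Lemma 4.1] does not apply here, because it concerns algorithms that find all the swaps.

Khanna, Putterman and Song [KPS] proved that minimum spanning forests have deterministic comparison trees of depth $O(m)$. Together with the algorithm of Pettie and Ramachandran [PR], this gives a deterministic comparison-based algorithm with $\tau(m)=O(m)$; see also [GH, Section 22]. Only Corollaries 4.1 and 5.1 depend on this result.

**Corollary 4.1.** A smallest spanning forest with exactly $q$ red edges, if there is one, can be found in deterministic time $O(m)$. $\square$

## 5. Several Colors.

This section extends the linear bound to $d\ge2$ colors. Let $E_j$ be the set of elements of color $j$. For a set $S$ of colors let $E_S=\bigcup_{j\in S}E_j$. We are given quotas $q_1,\dots,q_d$ with sum $n$, and call a base *feasible* if it has $q_j$ elements of each color $j$.

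The algorithm alternates between two steps. One brings the color counts close to the quotas, and the other then eliminates half of the elements. Both are built from procedure A.

### 5.1. Adjusting Prices.

Fix a numbering of the elements and add $\epsilon^h$ to the cost of the $h$th. For small $\epsilon>0$, distinct sets then have distinct costs. So the smallest feasible base $B^*$ is unique if it exists. The algorithm carries $\epsilon$ symbolically. Any finite computation agrees with the one for all small real $\epsilon$, so in the proofs we treat $\epsilon$ as real.

For a price vector $p\in\mathbb R^d$, give $e\in E_j$ the weight $c_p(e)=c(e)+p_j$. A *state* is a pair $(p,B)$ where $B$ is a smallest base for $c_p$. Its *surpluses* are $x_j=|B\cap E_j|-q_j$, and they sum to zero. Write
$$x(S)=\sum_{j\in S}x_j,\qquad \delta=\tfrac12\sum_j|x_j|,\qquad \Phi=\sum_jx_j^2 .$$
Note that $|x(S)|\le\delta$ for every $S$. If $\delta=0$ then $B=B^*$.

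The next lemma defines the operation $\mathit{raise}(S,k)$.

**Lemma 5.1.** Let $(p,B)$ be a state of a matroid with at most $N$ elements, let $S$ be a set of colors, and let $k\ge1$. With $O(N)$ tests we can find a base $B'$, obtained from $B$ by replacing elements of $E_S$ with elements outside $E_S$, such that one of the following holds.

(i) The raise is *complete*: exactly $k$ elements are replaced, and we find a number $t$ such that $B'$ is smallest once $t$ is added to the prices in $S$. If $k=1$, then $B$ is also smallest at the new prices.

(ii) The raise is *incomplete*: fewer than $k$ elements are replaced, no base has fewer elements of $E_S$ than $B'$, and $B'$ is smallest once any sufficiently large $t$ is added to the prices in $S$.

**Proof.** Regard $E_S$ as green and the rest as red, with costs $c_p$. Break ties as in Section 2, numbering the elements of $B$ first. Let $B$ have $h$ red elements. It has the least weight of all bases. Among bases with $h$ red elements it also minimizes both tie-breaking terms. Thus $B=B_h$.

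If $h+k\le u$, find $B_{h+k-1}$ and $B'=B_{h+k}$ by procedure A. Let $t=c_p(r)-c_p(g)$, where $(g,r)$ is the swap between them. Lemma 3.1, with $\eta$ tending to 0, gives (i). Otherwise $B'=B_u$ satisfies (ii). $\square$

Sort the surpluses, and let $\gamma$ be the largest difference between two consecutive ones. If $\gamma\ge2$, a *balancing step* performs $\mathit{raise}(S,\lfloor\gamma/2\rfloor)$, where $S$ is the set of colors above this gap. Cutting at a gap and measuring progress by a sum of squares are devices from market equilibrium algorithms [DPSV, DuM].

**Lemma 5.2.** If $B^*$ exists, a balancing step is complete. A complete balancing step multiplies $\Phi$ by at most $1-1/(3d^3)$. If $\gamma\le1$, then $\delta\le d^2$.

**Proof.** Let $k=\lfloor\gamma/2\rfloor$. Since the surpluses sum to zero,
$$d\,x(S)=\sum_{i\in S,\ j\notin S}(x_i-x_j)\ge(d-1)\gamma .$$
So $x(S)\ge k$. A feasible base has $x(S)$ fewer elements of $E_S$ than $B$, which gives the first assertion.

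A complete step makes $k$ transfers of one unit of surplus, each from a color in $S$ to a color outside. After $h$ transfers, any two such colors still differ by at least $\gamma-2h$. So the next transfer decreases $\Phi$ by at least $2(\gamma-2h-1)$. The total decrease is at least $2k(\gamma-k)\ge\gamma^2/3$.

Finally, $|x_j|\le(d-1)\gamma$ for all $j$. Hence $\Phi\le d^3\gamma^2$ and $\delta\le d^2\gamma$, which gives the other two assertions. $\square$

The last few units of surplus are removed one at a time, in the manner of the Hungarian method [K].

**Lemma 5.3.** If $\delta\ge1$, at most $d$ raises suffice either to find a state with $\delta$ smaller by one, or to show that no feasible base exists.

**Proof.** Choose $i$ with $x_i>0$ and set $S=\{i\}$. While $S$ has no color of negative surplus, perform $\mathit{raise}(S,1)$. Since $x(S)\ge1$, an incomplete raise shows that there is no feasible base. A complete raise returns a base $B-e+f$. Adopt the new prices but keep $B$; by Lemma 5.1 this is a state, and $c_p(e)=c_p(f)$. Add the color of $f$ to $S$ and record $(e,f)$ with it. Later raises preserve the equality, because both colors are now in $S$.

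Eventually a color $j$ with $x_j<0$ is added. Tracing the records back gives pairs $(e_1,f_1),\dots,(e_h,f_h)$. Here $e_1$ has color $i$, $f_h$ has color $j$, and $f_z$ has the color of $e_{z+1}$. The $h+1$ colors involved are distinct, so the $2h$ elements are distinct.

The weights $c_p(e_z)$ are also distinct. For if $c_p(e_v)=c_p(e_w)$ with $v<w$, then
$$0=\sum_{z=v}^{w-1}\bigl(c_p(f_z)-c_p(e_{z+1})\bigr)=\sum_{z=v}^{w-1}\bigl(c(f_z)-c(e_{z+1})\bigr),$$
and two distinct sets would have equal cost.

The circuit in $B+f_z$ contains $e_z$. Since $B$ is smallest, it contains no element heavier than $f_z$. Make the $h$ exchanges in order of decreasing weight. Each leaves the circuits of the later ones intact, so the result is a base. It has the same weight as $B$, with one less element of color $i$ and one more of color $j$. $\square$

### 5.2. Eliminating Elements.

We now show that a state with small $\delta$ lets us decide most elements. Lemmas 5.4 and 5.5 assume that $B^*$ exists.

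**Lemma 5.4.** For some price vector $p^*$, $B^*$ is the only smallest base.

**Proof.** Let $P$ be the convex hull of the incidence vectors of the bases. Edmonds [E] proved that the intersection of two matroid base polytopes is the convex hull of the common bases. So the points $y\in P$ with $y(E_j)=q_j$ for all $j$ form the convex hull of the feasible bases.

Increase the cost of each element of $B^*$ by $\zeta>0$, small enough that $B^*$ is still the smallest feasible base. Linear programming duality gives multipliers $p^*$ for the $d$ equations such that, at these prices, $B^*$ minimizes the weight over all of $P$. Now undo the increase. The weight of $B^*$ falls by $n\zeta$, and that of any other base by at most $(n-1)\zeta$. $\square$

The algorithm never computes $p^*$. For a state $(p,B)$ put $\sigma_j=p_j-p_j^*$.

**Lemma 5.5.** (a) If $\sigma_i=\max_j\sigma_j$, then $B\cap E_i\subseteq B^*$. If $\sigma_i=\min_j\sigma_j$, then $B^*\cap E_i\subseteq B$.

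(b) For any real $\theta$, the set $U=\{j\mid\sigma_j>\theta\}$ has $x(U)\le0$.

**Proof.** (a) Let $e\in B-B^*$ and $f\in B^*-B$ form a symmetric exchange. Then $c_p(e)\le c_p(f)$ and $c_{p^*}(f)<c_{p^*}(e)$. So the color of $e$ has a strictly smaller $\sigma$ than the color of $f$. Every element of $B-B^*$ or $B^*-B$ belongs to such a pair, and both assertions follow.

(b) Put $p'_j=p^*_j+\min(\sigma_j,\theta)$. Among the smallest bases for $p'$, let $B'$ have the most elements in common with $B$. Part (a), applied to $(p',B')$, gives $B'\cap E_U\subseteq B^*$.

Suppose some $e\in B'-B$ lies outside $E_U$. Take a symmetric exchange of $e$ with $f\in B-B'$. The choice of $B'$ gives $c_{p'}(e)<c_{p'}(f)$. Hence
$$c_p(e)=c_{p'}(e)<c_{p'}(f)\le c_p(f),$$
and $B-f+e$ is lighter than $B$ at prices $p$. This is impossible, so $B'-E_U\subseteq B$. Therefore $|B\cap E_U|\le|B'\cap E_U|\le|B^*\cap E_U|$. $\square$

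**Lemma 5.6.** Given a state $(p,B)$ with $\delta\ge1$, at most $2d^2$ raises find sets $X\subseteq B\subseteq Y$ with $|Y-X|\le2d^3\delta$. If $B^*$ exists, then $X\subseteq B^*\subseteq Y$.

**Proof.** In this proof $\delta$ always refers to the given state. For each color $i$, do the following on a fresh copy of the state. Start with $S=\{i\}$. While some color is outside $S$, perform $\mathit{raise}(S,d\delta)$. If it is incomplete, stop. Otherwise some color $j\notin S$ gained more than $\delta$ elements in this raise; add one such $j$ to $S$.

Let $X_i$ be the set of elements of color $i$ in the last base. Color $i$ only loses elements, so $X_i$ is $B\cap E_i$ with at most $d^2\delta$ elements removed.

Suppose $B^*$ exists. We claim that $\sigma_j\le\sigma_i$ for all $j\in S$ at all times. A raise preserves this, so consider the moment when $j$ is about to be added. The set $U=\{h\mid\sigma_h>\sigma_i\}$ is disjoint from $S$. Its colors have therefore only gained elements, and initially $x(U)\ge-\delta$. If $j$ were in $U$ we would now have $x(U)>0$, contrary to Lemma 5.5(b). This proves the claim.

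At the end $\sigma_i$ is the maximum: either $S$ contains all colors, or the last raise was incomplete and we may take its $t$ as large as we like. Lemma 5.5(a) gives $X_i\subseteq B^*$.

Now start again from the given state and $S=\{i\}$. This time raise the complement of $S$, by the same amount $d\delta$, and add to $S$ a color $j$ that lost more than $\delta$ elements. Let $Y_i$ be the set of elements of color $i$ in the last base. It is $B\cap E_i$ with at most $d^2\delta$ elements added.

Here the claim is that $\sigma_j\ge\sigma_i$ on $S$. When $j$ is about to be added, the set $L=\{h\mid\sigma_h<\sigma_i\}$ is disjoint from $S$, so its colors have only lost elements. If $j\in L$, then $x(L)<0$. But Lemma 5.5(b), applied to the complement of $L$, gives $x(L)\ge0$. As before, $\sigma_i$ ends as the minimum, and so $B^*\cap E_i\subseteq Y_i$.

Take $X=\bigcup X_i$ and $Y=\bigcup Y_i$. $\square$

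To *prune* is to contract $X$, delete the elements outside $Y$, and decrease each $q_j$ by $|X\cap E_j|$. Then $(p,B-X)$ is a state of the minor, with the same surpluses. If $B^*$ exists, $B^*-X$ is the smallest feasible base of the minor. Otherwise the minor has no feasible base.

The complete algorithm follows. It stops and reports infeasibility if a balancing step is incomplete, or if Lemma 5.3 shows that no feasible base exists.

```
    procedure C;
    begin
1.  in each color, delete the elements outside the greedy base of that color;
2.  p := 0; B := a smallest base; N := min(m, dn);
3.  while γ ≥ 2 do
4.    if δ > N/(4d³) then do a balancing step
5.    else begin prune; N := N/2 end;
6.  while δ > 0 do decrease δ as in Lemma 5.3;
7.  output B together with the contracted elements;
    end C;
```

**Theorem 5.1.** On any matroid with $d\ge2$ colors, procedure C finds a smallest feasible base or reports that none exists. It is deterministic, runs in polynomial time, and makes
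$$m+O\bigl(d^3\min(m,dn)\log d\bigr)$$
tests. For fixed $d$ this is $m+O(n)$.

**Proof.** Line 1 makes $m$ tests and preserves the rank. It also preserves $B^*$: if $e\in B^*$ were spanned by smaller elements of its own color, one of them could replace $e$. Correctness now follows from Lemmas 5.2, 5.3 and 5.6.

From line 2 on, the matroid has at most $N$ elements, since pruning leaves at most $2d^3\delta\le N/2$. Call the iterations with one value of $N$ a *phase*. Pruning happens only when $1\le\delta\le N/(4d^3)$, so there are $O(\log m)$ phases.

At the start of a phase $\delta\le N$, and so $\Phi\le4\delta^2\le4N^2$. A balancing step is done only when $\Phi\ge4\delta^2/d>N^2/(4d^7)$. By Lemma 5.2 a phase has at most $1+3d^3\ln(16d^7)$ balancing steps. It has at most $2d^2$ other raises. So it makes $O(d^3N\log d)$ tests, and these bounds form a geometric series. Line 6 starts with $\delta\le d^2$ and makes at most $d^3$ raises. This gives the bound on tests.

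It remains to account for the symbolic $\epsilon$. A price is a real number plus a polynomial in $\epsilon$ with integer coefficients. A raise introduces at most two new powers of $\epsilon$, and changes a bound $K$ on the coefficients to $3K+1$. By the end of phase $h$, counting line 6 in the last phase, there have been $O(hd^3\log d)$ raises. So an operation on weights in phase $h$ takes time $(hd)^{O(1)}$, and the total time is polynomial. $\square$

**Corollary 5.1.** A smallest spanning forest with prescribed numbers of edges of $d$ colors, if there is one, can be found in deterministic time $O(m)+d^{O(1)}n$.

**Proof.** Use the linear-time spanning forest algorithm in lines 1–2, and Corollary 4.1 in each raise. Phase $h$ then takes time $(hd)^{O(1)}n/2^h$. Summing over $h$ gives the bound. $\square$

## References

[B] T. H. Brylawski, "Some properties of basic families of subsets," *Discrete Math.* 6 (1973), pp. 333–341.

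[BCG] C. Brezovec, G. Cornuéjols and F. Glover, "A matroid algorithm and its application to the efficient solution of two optimization problems on graphs," *Math. Programming* 42 (1988), pp. 471–487.

[BFPRT] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan, "Time bounds for selection," *J. Comput. System Sci.* 7 (1973), pp. 448–461.

[Bo] O. Borůvka, "O jistém problému minimálním," *Práce Moravské Přírodovědecké Společnosti* 3 (1926), pp. 37–58.

[DM] D. Dobkin and J. I. Munro, "Optimal time minimal space selection algorithms," *J. ACM* 28 (1981), pp. 454–461.

[DPSV] N. Devanur, C. Papadimitriou, A. Saberi and V. Vazirani, "Market equilibrium via a primal-dual algorithm for a convex program," *J. ACM* 55 (2008).

[DuM] R. Duan and K. Mehlhorn, "A combinatorial polynomial algorithm for the linear Arrow–Debreu market," *Inform. and Comput.* 243 (2015), pp. 112–132.

[E] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

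[EN] A. Ene and H. L. Nguyen, "A faster scaling algorithm for maximum weight matroid intersection," arXiv:2611.15822, 2026.

[F] D. Fernández-Baca, "Multi-parameter minimum spanning trees," *Proc. LATIN 2000*, Springer, 2000.

[FBS] D. Fernández-Baca and G. Slutzki, "Linear-time algorithms for parametric minimum spanning tree problems on planar graphs," *Theoret. Comput. Sci.* 181 (1997), pp. 57–74.

[FS] G. N. Frederickson and M. A. Srinivas, "Algorithms and data structures for an expanded family of matroid intersection problems," *SIAM J. Comput.* 18 (1989), pp. 112–138.

[GH] I. Gholami and M. Hajiaghayi, "Linear minimum cut and near-linear single-source shortest paths," arXiv:2611.34911, 2026.

[GT] H. N. Gabow and R. E. Tarjan, "Efficient algorithms for a family of matroid intersection problems," Report CU-CS-214-82, University of Colorado, 1982; *J. Algorithms* 5 (1984), pp. 80–131. Numbering refers to the report.

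[Gu] D. Gusfield, "Matroid optimization with the interleaving of two ordered sets," *Discrete Appl. Math.* 8 (1984), pp. 41–50.

[H] C. A. R. Hoare, "Algorithm 65: Find," *Comm. ACM* 4 (1961), pp. 321–322.

[K] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Res. Logist. Quart.* 2 (1955), pp. 83–97.

[KPS] Khanna, Putterman and Song, preprint on the decision-tree complexity of minimum spanning trees, 2026. Cited through [GH], which reproduces the argument.

[L] E. L. Lawler, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston, 1976.

[M] N. Megiddo, "Linear-time algorithms for linear programming in $R^3$ and related problems," *SIAM J. Comput.* 12 (1983), pp. 759–776.

[PR] S. Pettie and V. Ramachandran, "An optimal minimum spanning tree algorithm," *J. ACM* 49 (2002), pp. 16–34.
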